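\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Null Distributions of Dynamic Coexpression Tests\\ by Regression on the Hub Gene}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlation between two genes may change with a quantitative covariate such as ancestry. Kim and Nicolae proposed a score test for such a change, and summed the pairwise statistics to test a hub gene against all of its targets. Their main results are that the pairwise statistic is free of the link function and asymptotically chi-squared, and that the sum is asymptotically a sum of independent Gamma variables. We give a short proof of both. After each target is regressed on the hub, the score is a combination of two uncorrelated terms whose moments are immediate. One application of the Cauchy--Schwarz inequality replaces residuals by errors, and one central limit theorem gives both limits. The only asymptotic condition on the design is that the largest leverage of the tested covariates tends to zero. The proof also corrects three printed formulas and covers the case in which the correlations among the targets vary.
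\end{abstract}

\section{Introduction}

A transcription factor acts on many genes, and the strength of that action need not be the same in every individual. In cross-sectional expression data, such variation appears as a covariance that depends on characteristics of the subject. \citet{kn} studied this problem with genetic ancestry as the covariate. They proposed a score statistic $q$ for one pair of genes, and a sum $d_1$ of such statistics for the ``local connectivity'' of a hub gene. Their Propositions 1 and 2 give the null distributions of $q$ and $d_1$, and these two results are the subject of this paper.

The original proof computes the Fisher information entry by entry and inverts it through a Schur complement. It then passes to an auxiliary regression to treat $q$, and carries out a separate expansion in fourth moments to treat $d_1$. We know of no other proof of the two results, but there is much related work. The cancellation of the link function, and the plan of replacing residuals by errors before taking a limit, come from the heteroskedasticity test of \citet{bp}, which draws on \citet{amemiya}. Gaussian score tests for constant correlation are well known in econometrics \citep{tse,bk,ht}. Products of expression levels were related to a covariate by \citet{li} and by \citet{zhou}, who also uses centered covariates and a central limit theorem for triangular arrays. \citet{martina} proves a general chi-squared limit for score tests with non-identically distributed observations. That theorem assumes consistency, uniform convergence and Lindeberg conditions, which would have to be checked here, and it concerns a single test. \citet{martinb} tests a constant error correlation matrix in multivariate regression, using the standard parity argument that also appears in our Appendix A.

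Our tools are classical, and the saving comes from three choices. First, we write each target as its regression on the hub plus independent noise. The score, its variance and the covariance between two scores can then be read off without expanding any polynomial. Second, we center the covariates before differentiating, so that the nuisance blocks of the information matrix are never computed. Third, we control all residual effects by a single inequality that holds for every design of the mean. The chi-squared limit is then the case of one target, and needs no proof of its own.

Section 2 sets out the model and states the two propositions, and Section 3 discusses their scope. Appendices A--C contain the whole proof. Appendix D, on which the proof does not depend, compares our formulas with those printed in \citet{kn}.

\section{Methods}

\subsection{Test for one pair of genes}

For individuals $i=1,\dots,N$, let the expression levels of genes $1$ and $2$ be
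\begin{equation}\label{eq:model}
y_{ik}=z_i^T\beta_k+u_{ik},\qquad
\begin{bmatrix}u_{i1}\\u_{i2}\end{bmatrix}\sim
\mathcal N\left(0,\begin{bmatrix}\sigma_1^2&\rho(\alpha_0+x_i^T\alpha)\\ \rho(\alpha_0+x_i^T\alpha)&\sigma_2^2\end{bmatrix}\right),
\end{equation}
independently over $i$. The covariates $z_i\in\mathbb R^R$ and $x_i\in\mathbb R^P$ are nonrandom. The matrix $Z$ with rows $z_i^T$ has rank $R$, the variances are positive, and the link $\rho$ is unknown. The hypothesis to be tested is $H_0:\alpha=0$.

Assume that $V=\sum_i(x_i-\bar x)(x_i-\bar x)^T$ is nonsingular, and put $e_i=V^{-1/2}(x_i-\bar x)$, so that
\begin{equation}\label{eq:e}
\sum_i e_i=0,\qquad \sum_i e_ie_i^T=I_P.
\end{equation}
Limits are taken as $N\to\infty$, with the dimensions and parameters fixed. Throughout we assume
\begin{equation}\label{eq:lev}
h_N=\max_{i\le N}\|e_i\|\to0.
\end{equation}
\citet{kn} leave the design conditions informal. In the usual setting of bounded covariates with $V/N$ tending to a nonsingular matrix, $h_N=O(N^{-1/2})$. Appendix D shows that \eqref{eq:lev} cannot be dropped.

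Under $H_0$ the covariance $c=\rho(\alpha_0)$ is constant. Write $\theta=(\sigma_1^2,\sigma_2^2,c)$ and $r=c/(\sigma_1\sigma_2)$, and suppose that $|r|<1$. Regress the second standardized error on the first, and define
\begin{equation}\label{eq:f}
a=\frac{u_1}{\sigma_1},\qquad
\varepsilon=\frac{u_2/\sigma_2-ra}{\sqrt{1-r^2}},\qquad
f(u_1,u_2;\theta)=\frac{\sqrt{1-r^2}\,a\varepsilon-r(\varepsilon^2-1)}{\sqrt{1+r^2}}.
\end{equation}
Under $H_0$, $a$ and $\varepsilon$ are independent standard normal variables. Hence $a\varepsilon$ and $\varepsilon^2-1$ are centered and uncorrelated, with variances $1$ and $2$, and $f$ has mean $0$ and variance $1$. The first term of $f$ detects a change in the slope of the regression, and the second a change in its residual variance.

Let $\hat u_{ik}$ be the least squares residuals of gene $k$ on $Z$, and let
\[
\hat\theta=(\hat\sigma_1^2,\hat\sigma_2^2,\hat c)=\frac1N\sum_i\big(\hat u_{i1}^2,\ \hat u_{i2}^2,\ \hat u_{i1}\hat u_{i2}\big).
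\]
The test statistic, which is almost surely defined once $N\ge R+2$, is
\begin{equation}\label{eq:q}
q=\Big\|\sum_i e_i\,f(\hat u_{i1},\hat u_{i2};\hat\theta)\Big\|^2.
\end{equation}

\begin{prop}\label{prop:q}
Consider model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For every link with $\rho(\hat\alpha_0)=\hat c$ and $\rho'(\hat\alpha_0)\ne0$ at the null estimate $\hat\alpha_0$, Rao's score statistic for $H_0$ equals $q$. In particular, it does not depend on $\rho$.
\item[(ii)] Under $H_0$, $q\xrightarrow{d}\chi^2_P$.
\end{enumerate}
\end{prop}

The proviso in (i) says only that Rao's statistic is defined at the usual null fit: if $\rho'(\hat\alpha_0)=0$, the score and the information for $\alpha$ both vanish. Part (ii) requires nothing of the link. Part (i) is proved in Appendix A, and part (ii) in Appendix C.

\subsection{Test for a hub and its targets}

Now let there be $K$ genes, with gene $1$ as the hub. The means are as in \eqref{eq:model}, and the error vectors $(u_{i1},\dots,u_{iK})^T\sim\mathcal N(0,\Sigma_i)$ are independent. The matrix $\Sigma_i$ has diagonal entries $\sigma_k^2>0$ and off-diagonal entries $\rho_{k\ell}(\alpha_{0,k\ell}+x_i^T\alpha_{k\ell})$. With $q_{1k}$ denoting the statistic \eqref{eq:q} for genes $1$ and $k$, the global null and its test statistic are
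\[
H_0^{(1)}:\ \alpha_{12}=\dots=\alpha_{1K}=0,\qquad d_1=\sum_{k=2}^Kq_{1k}.
\]

For a covariance matrix $\Sigma$, let $r_{k\ell}$ be its correlations and write $r_k=r_{1k}$. The partial correlation of two targets given the hub is
\[
\pi_{k\ell}=\frac{r_{k\ell}-r_kr_\ell}{\sqrt{(1-r_k^2)(1-r_\ell^2)}}.
\]
Define the matrix $H(\Sigma)$, whose diagonal entries equal $1$, by
\begin{equation}\label{eq:H}
H(\Sigma)_{k\ell}=\frac{\sqrt{(1-r_k^2)(1-r_\ell^2)}\;\pi_{k\ell}+2r_kr_\ell\,\pi_{k\ell}^2}{\sqrt{(1+r_k^2)(1+r_\ell^2)}},\qquad 2\le k,\ell\le K.
\end{equation}
We write $\Gamma(s,t)$ for a Gamma variable with shape $s$ and scale $t$, equal to zero if $t=0$. Thus $\lambda\chi^2_P$ has the law of $\Gamma(P/2,2\lambda)$.

\begin{prop}\label{prop:d}
Suppose that $H_0^{(1)}$ holds and that no target is perfectly correlated with the hub.
\begin{enumerate}
\item[(i)] If $\Sigma_i=\Sigma$ for all $i$, and $\lambda_2,\dots,\lambda_K$ are the eigenvalues of $H(\Sigma)$, then
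\[
d_1\xrightarrow{d}\sum_{k=2}^K\Gamma(P/2,\,2\lambda_k),
\]
where the summands are independent.
\item[(ii)] In general, let $\mu_{N,1},\dots,\mu_{N,P(K-1)}$ be the eigenvalues of
\[
G_N=\sum_iH(\Sigma_i)\otimes e_ie_i^T,
\]
and let $S_N=\sum_j\Gamma(1/2,\,2\mu_{N,j})$, with independent summands. Then
\[
\sup_t\big|\Pr(d_1\le t)-\Pr(S_N\le t)\big|\to0.
\]
\end{enumerate}
\end{prop}

The proof is in Appendix C. Part (i) is Proposition 2 of \citet{kn}, whose limit is defined from a single matrix $\Sigma$. The global null by itself leaves the correlations among targets free to vary, and part (ii) covers that case. For $P=1$ it has the same form as (i), with $\sum_ie_i^2H(\Sigma_i)$ in place of $H(\Sigma)$. For $P>1$ the form in (i) can fail (Appendix D).

In case (i), the residual covariance matrix $\hat\Sigma$ is consistent, by Lemma \ref{lem:res} with weights $1/N$ and the law of large numbers. Since $H$ is continuous, $p$-values computed from the eigenvalues of $H(\hat\Sigma)$ are asymptotically uniform.

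\section{Discussion}

Both null distributions come from one fact: up to a negligible error, the vector of all pairwise scores is a weighted sum of independent copies of the functions \eqref{eq:f}, one set for each individual. Formula \eqref{eq:H} shows that the dependence between two pairwise tests passes entirely through the partial correlation of the targets. Targets that are conditionally independent given the hub yield $H(\Sigma)=I$ and $d_1\xrightarrow{d}\chi^2_{P(K-1)}$, however strongly each is correlated with the hub.

The proof does not require $\Sigma$ to be nonsingular, and it places no asymptotic condition on $Z$. It applies unchanged when $R$ grows with $Rh_N\to0$, because $1/N\le h_N$. As in the original propositions, the errors are Gaussian, the mean is correctly specified and $K$ is fixed. We make no claim about the small sample correction or the permutation procedure that \citet{kn} also use.

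\section*{Appendix A. Derivation of the pairwise statistic}

We prove Proposition \ref{prop:q}(i). Factor the density of $(u_1,u_2)$ into that of $u_1$ and that of $u_2$ given $u_1$. Up to terms free of $r$, its logarithm is $-\frac12\log(1-r^2)-\frac12\varepsilon^2$. Since $\partial\varepsilon/\partial r=-a/\sqrt{1-r^2}+r\varepsilon/(1-r^2)$, the derivative in $r$ is
\[
\frac{r}{1-r^2}+\frac{a\varepsilon}{\sqrt{1-r^2}}-\frac{r\varepsilon^2}{1-r^2}
=\frac{\sqrt{1+r^2}}{1-r^2}\,f(u_1,u_2;\theta).
\]
Replacing $x_i$ by $x_i-\bar x$ is a linear change of the parameters $(\alpha_0,\alpha)$, which preserves $H_0$ and Rao's statistic. After this change, the score for $\alpha$ at any null parameter is
\[
s=\kappa\sum_i(x_i-\bar x)f(u_{i1},u_{i2};\theta),\qquad
\kappa=\frac{\rho'(\alpha_0)\sqrt{1+r^2}}{\sigma_1\sigma_2(1-r^2)},
\]
and $\Cov(s)=\kappa^2V$.

This score is uncorrelated with every nuisance score. The scores for $\beta_1$ and $\beta_2$ are odd functions of the errors, whose law is symmetric, while $s$ is even. Each of the scores for $\sigma_1^2,\sigma_2^2,\alpha_0$ has the form $\sum_ig(u_{i1},u_{i2})$ with one function $g$, so its covariance with $s$ is $\kappa\Cov(f,g)\sum_i(x_i-\bar x)=0$. The information matrix is therefore block diagonal between $\alpha$ and the nuisance parameters.

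Under $H_0$ the model is a multivariate normal regression with a common design, so the maximum likelihood estimates are the least squares coefficients and $\hat\theta$ \citep[Section 8.2]{anderson}. The nuisance scores vanish there. Rao's statistic is thus $s^T(\kappa^2V)^{-1}s$ evaluated at these estimates. The factor $\kappa$ cancels, leaving \eqref{eq:q}. \qed

\section*{Appendix B. Residuals and errors}

\begin{lemma}\label{lem:res}
For any real weights $w_1,\dots,w_N$ and any genes $j$ and $k$, possibly equal,
\[
\E\Big|\sum_iw_i(u_{ij}u_{ik}-\hat u_{ij}\hat u_{ik})\Big|\le2R\,\sigma_j\sigma_k\max_i|w_i|.
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_R$ be an orthonormal basis of the column space of $Z$. Put $Q=\sum_mt_mt_m^T$, $M=I-Q$, $D=\operatorname{diag}(w_i)$ and $U_k=(u_{1k},\dots,u_{Nk})^T$. The residual vector of gene $k$ is $MU_k$, so the sum in the lemma is $U_j^T(D-MDM)U_k$. Now
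\[
D-MDM=QD+MDQ=\sum_{m=1}^R\big\{t_m(Dt_m)^T+(MDt_m)t_m^T\big\}
\]
is a sum of $2R$ matrices $v_1v_2^T$, each with $\|v_1\|\|v_2\|\le\max_i|w_i|$. Since $\Cov(U_k)=\sigma_k^2I$, the Cauchy--Schwarz inequality gives $\E|(v_1^TU_j)(v_2^TU_k)|\le\sigma_j\sigma_k\|v_1\|\|v_2\|$.
\end{proof}

\section*{Appendix C. Derivation of the null distributions}

We prove Proposition \ref{prop:d}, and with it Proposition \ref{prop:q}(ii). Under $H_0^{(1)}$, for each $k\ge2$ the pairs $(u_{i1},u_{ik})$ are independent and identically distributed. Let $\theta_k$ be their parameter and $\hat\theta_k$ its estimate, and put
\[
W_k=\sum_ie_if(u_{i1},u_{ik};\theta_k),\qquad
\hat W_k=\sum_ie_if(\hat u_{i1},\hat u_{ik};\hat\theta_k).
\]
Stack these over $k$ into $W$ and $\hat W$, so that $d_1=\|\hat W\|^2$.

\subsection*{Removing the estimates}

Lemma \ref{lem:res} with $w_i=1/N$ and the law of large numbers give $\hat\theta_k\to\theta_k$ in probability. By \eqref{eq:f}, $f(u_1,u_k;\theta)$ is a constant plus $(u_1^2,\,u_1u_k,\,u_k^2)\,b(\theta)$, where $b(\theta)\in\mathbb R^3$ is continuous in $\theta$. The constant drops out because $\sum_ie_i=0$. Hence
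\[
W_k=T_k\,b(\theta_k),\qquad \hat W_k=\hat T_k\,b(\hat\theta_k),\qquad
T_k=\sum_ie_i\,(u_{i1}^2,\ u_{i1}u_{ik},\ u_{ik}^2),
\]
where $\hat T_k$ is the same $P\times3$ matrix formed from residuals. By \eqref{eq:e}, the entries of $T_k$ have mean zero and variances that do not depend on $N$, so $T_k=O_p(1)$. Lemma \ref{lem:res}, with $w_i$ a coordinate of $e_i$, gives $\hat T_k-T_k=O_p(h_N)$. Therefore
\begin{equation}\tag{C.1}\label{eq:hat}
\hat W_k-W_k=(\hat T_k-T_k)\,b(\hat\theta_k)+T_k\{b(\hat\theta_k)-b(\theta_k)\}=o_p(1).
\end{equation}

\subsection*{Normal limit}

Write $W=\sum_iF_i\otimes e_i$, where the vectors $F_i=(f(u_{i1},u_{ik};\theta_k))_{k=2}^K$ are independent and centered. Fix $i$, and let $a,\varepsilon_2,\dots,\varepsilon_K$ be the variables of \eqref{eq:f} for that individual. They are jointly normal with unit variances, $a$ is independent of the others, and $\E\,\varepsilon_k\varepsilon_\ell=\pi_{k\ell}$. Thus
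\[
\E(a\varepsilon_k)(a\varepsilon_\ell)=\pi_{k\ell},\qquad
\E(a\varepsilon_k)(\varepsilon_\ell^2-1)=0,\qquad
\E(\varepsilon_k^2-1)(\varepsilon_\ell^2-1)=2\pi_{k\ell}^2,
\]
where the last identity follows on writing $\varepsilon_\ell$ as $\pi_{k\ell}\varepsilon_k$ plus an independent normal variable. This gives $\Cov(F_i)=H(\Sigma_i)$ and $\Cov(W)=G_N$.

Each coordinate of $F_i$ has all moments, and its law does not depend on $i$ or $N$. So $\E\|F_i\|^3\le C$ for a constant $C$, and
\[
\sum_i\E\|F_i\otimes e_i\|^3\le Ch_N\sum_i\|e_i\|^2=CPh_N\to0.
\]
We now use Lyapunov's central limit theorem: row sums of a triangular array of independent centered vectors converge in law to $\mathcal N(0,G)$ if their covariance matrices tend to $G$ and the sums of the third absolute moments tend to zero \citep[a special case of Proposition 2.27]{vdv}. Together with \eqref{eq:hat}, it shows that along any sequence on which $G_N\to G$,
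\begin{equation}\tag{C.2}\label{eq:lim}
d_1=\|\hat W\|^2\xrightarrow{d}\|\mathcal N(0,G)\|^2.
\end{equation}
In an orthonormal eigenbasis of $G$, the limit is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $G$.

\subsection*{The Gamma sums}

If $\Sigma_i=\Sigma$, then $G_N=H(\Sigma)\otimes I_P$ by \eqref{eq:e}. Each $\lambda_k$ is repeated $P$ times, which proves Proposition \ref{prop:d}(i). For $K=2$ we have $H(\Sigma)=1$, which proves Proposition \ref{prop:q}(ii).

In general, $G_N$ is positive semidefinite with trace $P(K-1)$, so every subsequence has a further subsequence on which $G_N\to G\ne0$. Along it, both $d_1$ and $S_N\overset{d}{=}\|\mathcal N(0,G_N)\|^2$ converge to the limit in \eqref{eq:lim}. That limit has a continuous distribution function, so both distribution functions converge to it uniformly \citep[Lemma 2.11]{vdv}. This proves Proposition \ref{prop:d}(ii). \qed

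\section*{Appendix D. Comparison with the original statements}

\paragraph{The statistic.} With $\Delta=\sigma_1^2\sigma_2^2-c^2$, substitution in \eqref{eq:f} gives
\[
f=\frac{c\Delta+(\sigma_1^2\sigma_2^2+c^2)u_1u_2-c\sigma_1^2u_2^2-c\sigma_2^2u_1^2}{\Delta\sqrt{\sigma_1^2\sigma_2^2+c^2}}.
\]
At the estimates this is the quantity $f_{12,i}$ of \citet{kn}, so \eqref{eq:q} is the statistic analyzed in their Appendices A and C. The expression $\phi^T\Psi^{-1}\phi$ in their Section 2.1 equals $q/\hat\Delta$. It depends on the units of measurement, and the extra factor should be removed.

\paragraph{The limit.} Their matrix $H_1$ is the limiting covariance of the standardized pairwise scores, which Appendix C identifies as $H(\Sigma)$. The printed expansion of its entries differs from \eqref{eq:H}. For unit variances, $r_k=r_{k\ell}=0$ and $r_\ell=1/2$, it gives $-3/\sqrt5<-1$ after removal of a factor $N$, whereas the correlation is $0$. Also, the second Gamma parameter is printed as $\lambda/2$. It should be the scale $2\lambda$, or equivalently the rate $1/(2\lambda)$.

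\paragraph{The design.} Take $P=1$, $z_i=1$, $x_1=1$ and $x_i=0$ for $i>1$, with two independent genes of unit variance. Then $e_1\to1$ and the other $e_i$ share a common value of order $1/N$, so $q\to(u_{11}u_{12})^2$ in probability. This limit has second moment $9$, while $\chi_1^2$ has second moment $3$. Hence \eqref{eq:lev} cannot be omitted.

\paragraph{Varying correlations among targets.} Take $K=3$, $P=2$ and unit variances, with the hub independent of both targets. Let $N$ be a multiple of $4$, let $x_i$ cycle through $(\pm1,0)$ and $(0,\pm1)$, and let the targets have correlation $x_{i1}^2/2$. The global null holds, and $G_N$ has eigenvalues $3/2,\,1/2,\,1,\,1$. The Laplace transform $L$ of the limit of $d_1$ therefore satisfies
\[
L(t)^{-2}=(1+3t)(1+t)(1+2t)^2.
\]
For a finite sum of independent Gamma variables of shape $P/2=1$, the function $L^{-2}$ would be the square of a polynomial. So no choice of $H_1$ gives the limit here, and Proposition \ref{prop:d}(ii) is needed.

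\end{document}
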